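\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Counting the Response Regions of Networks with Power Linear Units:\\ The Exponent Is Quadratic in the Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much flexibility a network gains from Power Linear Units (PoLUs). With one input and $L$ hidden layers of width $w$, a ReLU network has at most $(w+1)^L$ response regions, and the lower bound of Li, Ding and Li for PoLU is about $2^{L-1}w^L$.
First, we prove that for every integer power, fixed $L$ and large $w$, the true maximum for PoLU is $w^{L^2/4+O(L)}$.
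Second, we classify all continuous piecewise rational activation functions: a breakpoint alone or a non-polynomial piece alone gives the exponent $L$, and the two together give $L^2/4+O(L)$.
Third, the arithmetic nature of the power matters: the exponent is at least $L^2/2-O(L)$ for an irrational power and at least $L^3/12-O(L^2)$ for a transcendental one.
Finally, for ELU, sigmoid and related units, two hidden layers already give more regions than any polynomial in $w$.
The lower bounds build on the method behind the recent disproof of the $\tau$-conjecture for Newton polygons, and we include a short proof of the part we need.
\end{abstract}

\section{Introduction}
Every continuous non-polynomial activation function yields universal approximation \cite{pinkus}, so universality cannot tell one such function from another. A finer measure of flexibility is the number of response regions that a network of a given size can produce \cite{pascanu,montufar}. For Rectified Linear Units (ReLUs) this number is well understood. Along one input, each layer of width $w$ multiplies it by at most $w+1$, and this is attained \cite{serra}. Such counts underlie the standard separation between deep and shallow networks \cite{telgarsky}.

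Li, Ding and Li \cite{polu} asked how the activation function changes this picture. They introduced the Power Linear Unit (PoLU), whose negative branch is a power function with a parameter $n$. For $n>1$ they gave a lower bound which, for one input and $L$ hidden layers, reads $2^{L-1}w^{L-1}(w+1)$. A ReLU network of twice the width does as well. This left open whether PoLU changes the rate of growth or only its constant.

In this paper, we show that it changes the rate, and we find the new rate. For integer $n$, the exponent of $w$ is $L^2/4+O(L)$. Measured by response regions, $2\sqrt{\Lambda}+O(1)$ layers of PoLUs are therefore necessary and sufficient to match $\Lambda$ wide layers of ReLUs. The curved branch lets the first $l$ layers build functions of degree about $w^l$. The breakpoint lets the network use that degree again inside each region it has already identified. Each reuse takes two layers, which gives the sum $L+(L-2)+(L-4)+\cdots\approx L^2/4$.

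\section{Related Work}
The counting of regions for ReLU began with Pascanu et al.\ \cite{pascanu} and Mont\'ufar et al.\ \cite{montufar}, whose constructions fold the input once per layer. With the upper bounds of \cite{raghu,serra}, they give the order $w^{dL}$ for $d$ inputs. ReLU networks can be approximated by networks with most other activation functions at a constant factor in size \cite{zhang}. The published lower bounds that we know for standard activation functions all have an exponent linear in $L$.

For piecewise polynomial units, the layer-by-layer upper bounds contain a term quadratic in the depth \cite{bmm,telgarsky}, because the degree grows with each layer. At fixed depth this term does not affect the power of $w$. For PoLU with integer $n$ it does, and the same argument gives the exponent $L^2/2+O(L)$. We halve the leading term with Wronskians, a classical tool for counting zeros \cite{polya,kpt}. For the Exponential Linear Unit (ELU) \cite{elu} and for sigmoidal units, the upper bounds that hold for all weights come from Khovanskii's theory \cite{khovanskii,bianchini,gharesifard}. They are exponential in the square of the number of neurons.

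Our lower bounds use two earlier ideas. One is to extract the digits of a real number in successive rounds, as in Bartlett, Maiorov and Meir \cite{bmm}. The other comes from Frijio's disproof of the $\tau$-conjecture for Newton polygons \cite{frijio}, which also points to related constructions in recent preprints on 3-SAT and on limit cycles. Frijio writes $\sum_{a<M}(-1)^aX^aY^{a^2}$, up to a monomial factor, as a sum of products of sparse polynomials of total size $M^{o(1)}$. Section~\ref{sec:sep} proves a version for arbitrary real quadratic forms. Its grid reduction and interpolation step are taken from \cite{frijio}. We replace the identity on integer partitions used there by the classical Pl\"ucker relation and a balancing step.

That decomposition does not by itself give PoLU more than $O(w^L)$ regions, since a polynomial has no more zeros than its degree. The main new step is a way to move the polynomial into every region found so far, using a single layer to read the digits and to prepare the next round. The upper bound shows that the resulting two layers per round are optimal.

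\section{Response Regions of Power Linear Units}
In this section we state the main theorems and prove them. We begin with the definitions. Throughout, $\sigma:\R\to\R$ is continuous, $u_+=\max(u,0)$, and $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise.

\begin{defn}
\cite{polu} For $n>0$, the PoLU is given by $f_n(x)=x$ for $x\ge0$ and $f_n(x)=(1-x)^{-n}-1$ for $x<0$.
\end{defn}

A $\sigma$-network of width $w$ and depth $L$ is a map $F=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1$ from $\R^d$ to $\R$. The $A_l$ are affine with arbitrary real coefficients, $\sigma$ acts coordinatewise, and each of the $L$ hidden layers has at most $w$ units.

\begin{defn}
A response region of $F$ is a connected open set on which $F$ is differentiable and each partial derivative is everywhere $\ge0$ or everywhere $\le0$. The number of response regions of $F$ is the least number of such sets whose union is dense. Its supremum over $\sigma$-networks of width $w$ and depth $L$ is $R^d_\sigma(w,L)$, and we write $R_\sigma=R^1_\sigma$.
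\end{defn}

For $d=1$ these are the intervals on which $F$ is differentiable and monotonic, as in \cite{polu}. A univariate function has $N$ \emph{sign changes} if it takes nonzero values of alternating sign at $N+1$ increasing points. Let $S_\sigma(w,L)$ be the supremum of $N$ over $\sigma$-networks with one input, width $w$ and depth $L$.

\begin{defn}
The function $\sigma$ is \emph{curved} if it is analytic and not a polynomial on some open interval. It has a \emph{break} of order $k\ge1$ at $t$ if there are functions $\rho_-,\rho_+$, analytic near $t$, that agree with $\sigma$ to the left and to the right of $t$ respectively, and $\rho_+-\rho_-$ has a zero of order exactly $k$ at $t$. It is \emph{piecewise rational} if finitely many points cut $\R$ into intervals on each of which it is a rational function.
\end{defn}

Every $f_n$ is curved and has a break at $0$, of order $2$ if $n=1$ and of order $1$ otherwise. It is piecewise rational when $n$ is an integer. Unless stated otherwise, asymptotic notation refers to $w\to\infty$, with constants that may depend on $\sigma$, $L$ and $d$. The benchmark is the following.

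\begin{thm}\label{thm:relu}
\cite[Theorem 7]{serra} For $w\ge3$, the maximal number of linear regions of a ReLU network with one input, width $w$ and depth $L$ is $(w+1)^L$.
\end{thm}

\begin{thm}\label{thm:main}
Let $\sigma$ be continuous and piecewise rational.
\begin{enumerate}
\item[(i)] If $\sigma$ is not curved and has no break, then $R_\sigma(w,L)=O(1)$.
\item[(ii)] If $\sigma$ is curved or has a break, but not both, then $R_\sigma(w,L)=\Theta(w^L)$.
\item[(iii)] If $\sigma$ is curved and has a break, as is the case for PoLU with integer $n$, then
\begin{equation}
\Omega\big(w^{\lfloor (L-2)^2/4\rfloor}\big)\le R_\sigma(w,L)\le O\big(w^{(L+5)^2/4}\big).
\end{equation}
\end{enumerate}
\end{thm}

The lower bound in (iii) comes from the case $\delta=1$ of the next theorem.

\begin{thm}\label{thm:lower}
Suppose that either $\delta=1$ and $\sigma$ is curved and has a break, or $\sigma=f_n$ and $1,n,\dots,n^{\delta-1}$ are linearly independent over $\mathbb{Q}$. Then
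\begin{equation}
S_\sigma(w,L)=\Omega\big(w^{e_\delta(L)}\big),\qquad
e_\delta(L)=\sum_{i=0}^{\delta-1}\Big\lfloor \frac{(L-2-i)_+^2}{4}\Big\rfloor .
\end{equation}
\end{thm}

Sign changes are related to response regions by three standard facts.

\begin{lem}\label{lem:basic}
(a) $R^d_\sigma(dw,L)\ge (S_\sigma(w,L)/3)^d$.
(b) $S_\sigma(w,L+L')\ge S_\sigma(w,L)S_\sigma(w,L')$.
(c) If $\sigma$ is not a polynomial, then $S_\sigma(w,L)\ge(w-1)^L$.
\end{lem}
\begin{proof}
(a) Let $f$ alternate in sign at $N+1$ points, which bound $N$ open gaps, and let $F(x)=\sum_{i\le d}f(x_i)$. A response region of $F$ projects on each axis to an interval on which $f$ is monotonic. Such an interval contains at most two of the points, so it meets at most three gaps. Hence a region meets at most $3^d$ of the $N^d$ products of gaps, and each product must be met.

(b) Let $f$ and $g$ have $N$ and $N'$ sign changes. For large $C$, on each gap of $f$ the function $Cf$ passes through all the alternation points of $g$, in increasing or decreasing order. So $g\circ(Cf)$ has $NN'$ sign changes.

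(c) One hidden layer of $w$ units can interpolate arbitrary values at $w$ points \cite[Theorem 5.1]{pinkus}. Now apply (b).
\end{proof}

\subsection{The upper bound}\label{sec:upper}
Let $\sigma$ be piecewise rational, with pieces on half-open intervals whose endpoints are the breaks. Write each piece in lowest terms, and let $D\ge1$ bound the degrees of all numerators and denominators. By continuity, no denominator vanishes on the closure of its interval. The \emph{pattern} of an input records which piece each unit uses.

On the inputs with a given pattern in the first $l$ layers, the outputs of layer $l$ have the form
\begin{equation}\label{eq:degree}
p_1/p_0,\ \dots,\ p_w/p_0,\qquad \deg p_i\le (Dw)^l,
\end{equation}
where the $p_i$ are polynomials and $p_0$ has no zero on those inputs. Indeed, applying a piece multiplies degrees by at most $D$, and passing to a common denominator multiplies them by at most $w$. If all pieces are polynomials, we can take $p_0=1$ and $\deg p_i\le D^l$.

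The next lemma says that a space of small dimension can use its degree only once, even if a different member is chosen on each interval.

\begin{lem}\label{lem:wronski}
Let $V$ be an $m$-dimensional space of real univariate polynomials of degree at most $E$. Let $J_1,\dots,J_N$ be disjoint open intervals and let $p_1,\dots,p_N\in V\setminus\{0\}$. Then
\[
\sum_{i=1}^N\#\{x\in J_i: p_i(x)=0\}\le mN+m^3E .
\]
\end{lem}
\begin{proof}
Take a basis $v_1,\dots,v_m$. The Wronskian $W_j$ of $v_1,\dots,v_j$ is a nonzero polynomial of degree at most $jE$. On an interval where no $W_j$ vanishes, a nonzero member of the span has at most $m-1$ zeros. This holds for smooth functions by induction on $m$: divide by $v_1=W_1$, differentiate and apply Rolle's theorem, noting that the Wronskian of $(v_2/v_1)',\dots,(v_j/v_1)'$ is $W_j/v_1^j$.

The $W_j$ have at most $m^2E$ real zeros in all. Removing them from the $J_i$ leaves at most $N+m^2E$ intervals. The sum is therefore at most $(m-1)(N+m^2E)+m^2E$.
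\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Let $\cP_0=\{\R\}$. Obtain $\cP_{l+1}$ from $\cP_l$ as follows. For each $J\in\cP_l$, each pre-activation $u$ of layer $l+1$ and each break $t$, cut $J$ at the zeros of $u-t$, unless $u-t$ vanishes identically on $J$. The pattern of the first $l$ layers is then constant on each interval of $\cP_l$. Cutting each interval of $\cP_L$ in the same way at the zeros of $F'$ gives response regions. Put $P_l=|\cP_l|$.

If $\sigma$ has no break, then $P_L=1$, and \eqref{eq:degree} gives $O(w^L)$ regions, or $O(1)$ if $\sigma$ is a polynomial. If $\sigma$ is not curved, all degrees are bounded, so $P_{l+1}=O(wP_l)$ and there are $O(w^L)$ regions.

For (iii), fix $l\ge1$ and $I\in\cP_{l-1}$. On $I$ the pre-activations $u_1,\dots,u_w$ of layer $l$ are fixed rational functions of degree $O(w^{l-1})$. Let $V_I$ be spanned by $1$ and the rational functions $\rho\circ u_i$, where $\rho$ is a piece used by unit $i$ on some interval of $\cP_l$ inside $I$. This space has dimension $O(w)$. After multiplication by one common denominator it consists of polynomials of degree $O(w^l)$.

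On each interval of $\cP_l$ inside $I$, each of the $O(w)$ functions $u-t$ of layer $l+1$ agrees with a member of $V_I$. Applying Lemma~\ref{lem:wronski} to each such function and summing over $I$ gives
\begin{equation}
P_{l+1}=O\big(w^2P_l+w^{l+4}P_{l-1}\big).
\end{equation}
Since $P_0=1$ and $P_1=O(w)$, induction yields $P_l=O(w^{l^2/4+2l})$. Finally, apply the same argument with $l=L$ to $F'$ and the derivatives of the members of $V_I$. The number of regions is
\[
O\big(wP_L+w^{L+3}P_{L-1}\big)=O\big(w^{L^2/4+5L/2+5/4}\big)=O\big(w^{(L+5)^2/4}\big).\qedhere
\]
\end{proof}

\subsection{Separating a quadratic form}\label{sec:sep}
The aim of this subsection is Lemma~\ref{lem:gauss}. It writes the exponential of a quadratic form as a short sum of products, in which each factor sees only a small fraction of the digits. We follow the plan of \cite{frijio}.

\begin{lem}\label{lem:plucker}
For $u,v,u',v'\in\{0,1\}^b$ we have $[u=u'][v=v']=\sum_{t=0}^b F_t(u,v,u',v')$, where
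\begin{itemize}
\item as a matrix with rows $(u,v)$ and columns $(u',v')$, $F_t$ has rank at most $\min(4^b,2^b3^t)$;
\item as a matrix with rows $(u,v')$ and columns $(v,u')$, $F_t$ has rank at most $\min(4^b,2^b3^{b-t})$.
\end{itemize}
\end{lem}
\begin{proof}
For single bits, the Pl\"ucker relation reads
\begin{equation}
[u=u'][v=v']=(u-v)(u'-v')+[u=v'][v=u'].
\end{equation}
Multiply it over the $b$ coordinates, and let $F_t$ collect the terms that use the second summand exactly $t$ times.

Choose a basis of the four-dimensional space of functions of two bits that contains their difference. For fixed $(u',v')$, the function $F_t$ of $(u,v)$ lies in the span of those products of basis functions, one per coordinate, in which at most $t$ factors are not the difference. There are $\sum_{i\le t}\binom bi3^i\le2^b3^t$ such products. For the second claim, argue in the same way with a basis that contains the indicator of equality.
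\end{proof}

Let $f$ be a real function of variables $z_0,\dots,z_{q-1}$, each ranging over a finite set, and let $\pi$ be a partition of $\{0,\dots,q-1\}$ into blocks. A \emph{$b$-wiring} of $f$ over $\pi$ is an identity
\begin{equation}
f(z)=\sum_{\ell}\prod_{B\in\pi}T_B(z,\ell).
\end{equation}
Here $\ell$ assigns two $b$-bit strings to every ordered pair of blocks, equal or not. The table $T_B$ depends only on the variables in $B$ and on the strings of the pairs that involve $B$. The \emph{size} of the wiring is its total number of bits, $2b|\pi|^2$.

\begin{lem}\label{lem:step}
Let $r\ge1$, $g=10^4r^2$ and $s=gr$. A function with a $b$-wiring over $s^2$ blocks is a sum of $(b+1)^{s^4}$ functions, each having a wiring of at most $0.95$ times the size over $r$ blocks. Each new block is a union of $s^2/r$ old ones, and the new partition may depend on the summand.
\end{lem}
\begin{proof}
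Arrange the blocks in an $s\times s$ grid. Replace each string by two copies, one belonging to each member of its ordered pair, and multiply by the indicator that the copies agree. Each table reads only copies that belong to its own block.

For a quadruple $\omega=(i,j,i',j')$, let $u,u'$ be the copies of the first string of the pair $((i,j),(i',j'))$, and let $v,v'$ be the copies of the second string of the pair $((i,j'),(i',j))$. Every string occurs for exactly one $\omega$. The copies $u,v$ belong to row $i$ of the grid and $u',v'$ to row $i'$. The copies $u,v'$ belong to column $j$ and $v,u'$ to column $j'$.

Apply Lemma~\ref{lem:plucker} for every $\omega$ and expand. This gives one summand for each of the $(b+1)^{s^4}$ choices of $(t_\omega)$. Fix one. Either the mean of $t_\omega$ or the mean of $b-t_\omega$ is at most $b/2$. We treat the first case. The second is the same with columns in place of rows.

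Write $F_{t_\omega}=\sum_{\kappa=1}^{R_\omega}U_{\omega,\kappa}(u,v)V_{\omega,\kappa}(u',v')$ with $R_\omega=\min(4^b,2^b3^{t_\omega})$. Once an index $\kappa_\omega$ is fixed for each $\omega$, every factor involves the copies of one row only, so the sum over all copies factors over the rows. Each row thus becomes a single block, and the pair of rows $(i,i')$ carries the label $(\kappa_\omega)_{j,j'}$. Write the number of values of this label as $2^{2bs^2x_{ii'}}$. Then $0\le x_{ii'}\le1$, and the mean $\mu$ of the $x_{ii'}$ satisfies
\[
\mu\le\tfrac12\big(1+\tfrac12\log_23\big)<0.897 .
\]

It remains to make the labels equally long. Split the rows into $r$ groups of $g$ by a uniformly random permutation. For an ordered pair of groups, let $Y$ be the mean of $x_{ii'}$ over $i$ in the first and $i'$ in the second. Then $\mathbb{E}(Y-\mu)^2=\mathbb{E}\,(x_{i_1i_2}-\mu)(x_{i_3i_4}-\mu)$, where $i_1,i_3$ are drawn from the first group and $i_2,i_4$ from the second, independently given the groups. These four rows are distinct with probability at least $1-6/g$, and are then a uniform quadruple of distinct rows. The same is true of four independent uniform rows, for which the expectation is $0$. The two laws are thus within total variation distance $6/g$, and $\mathbb{E}(Y-\mu)^2\le12/g$.

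By Chebyshev's inequality, the probability that some pair of groups has $Y>\mu+0.05$ is at most $4800r^2/g<1$. Choose a split with all $Y\le0.947$ and merge each group into one block. The label of a pair of groups can be encoded by two strings of length $b'=\lceil0.947\,bs^2g^2\rceil\le0.95\,bs^2g^2$, with the tables set to zero on unused strings. The new size is $2b'r^2\le0.95\cdot2bs^4$.
\end{proof}

\begin{lem}\label{lem:iterate}
For every $\theta>0$ there is a $q$ such that the following holds for all large $b$. Every function of $q$ variables with a $b$-wiring over the singletons is a sum of at most $2^{\theta bq^2}$ products $\prod_{B\in\pi}g_B$. In each product, $\pi$ is a partition into blocks of at most $\theta q$ elements, and $g_B$ depends only on the variables in $B$.
\end{lem}
\begin{proof}
Choose $h$ with $0.95^h\le\theta/4$. Put $r_0=\lceil1/\theta\rceil$, $r_{i+1}=(10^4r_i^3)^2$ and $q=r_h$. Apply Lemma~\ref{lem:step} $h$ times. This gives at most $(2bq^2+1)^{hq^2}$ summands, a polynomial in $b$. Each has a wiring of size at most $\theta bq^2/2$ over $r_0$ equal blocks, and is therefore a sum of at most $2^{\theta bq^2/2}$ products.
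\end{proof}

Given $q$ and $m$, put $K=2^m$ and $M=K^{q^2}$. An integer $z\in[0,M)$ has $q^2$ digits in base $K$. For $B\subseteq\{0,\dots,q-1\}$, let $z_B$ be the integer obtained by keeping the digits whose position modulo $q$ lies in $B$ and setting the others to zero. We apply this entrywise to vectors and elementwise to sets.

A \emph{box} $\cA$ is a product of integer ranges $[0,2^e)$ with $2^e\le M$. For any partition $\pi$, the map $z\mapsto(z_B)_{B\in\pi}$ is a bijection from $\cA$ to $\prod_{B\in\pi}\cA_B$, and $z=\sum_{B\in\pi}z_B$. A \emph{bit product} is a product of functions that each depend on one binary digit of one entry of $z$.

\begin{lem}\label{lem:gauss}
For every $c\ge1$ and $\eta>0$ there are a $q$ and a family $\cB$ of subsets of $\{0,\dots,q-1\}$ such that the following hold for all large $m$, with $z$ ranging over the integer vectors in $[0,M)^c$.
\begin{enumerate}
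\item[(a)] For each $B\in\cB$, the vector $z_B$ takes at most $M^\eta$ values.
\item[(b)] For every real quadratic form $Q$ and every bit product $\psi$, the function $\psi(z)e^{Q(z)}$ is a sum of at most $M^\eta$ terms $\prod_{B\in\pi}g_B(z_B)$, where each $\pi\subseteq\cB$ is a partition of $\{0,\dots,q-1\}$.
\end{enumerate}
\end{lem}
\begin{proof}
Take $q$ from Lemma~\ref{lem:iterate} with $\theta=\eta/(2c)$, and let $\cB$ consist of the nonempty sets of at most $\theta q$ elements. Since $z_B$ takes $M^{c|B|/q}$ values, (a) holds.

Let $d_j\in[0,K)^c$ be the vector of digits of $z$ in position $j$, and put
\[
h_p(\zeta)=\sum_{i=0}^{q-1}d_{p+qi}\,\zeta^i,\qquad h(\zeta)=\sum_{p=0}^{q-1}K^ph_p(\zeta).
\]
Then $h_p$ depends only on $z_{\{p\}}$, and $h(K^q)=z$. The polynomial $Q(h(\zeta))$ has degree below $2q$. Lagrange interpolation gives $Q(z)=\sum_{u=0}^{2q-1}\mu_uQ(h(u))$ with coefficients $\mu_u$ independent of $z$.

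For $0\le u<2q$, the entries of $h_p(u)$ are nonnegative integers below $K(2q)^q$, which is at most $K^2$ for large $m$. So $h_p(u)$ fits in $b=2cm$ bits. Regard $z_{\{0\}},\dots,z_{\{q-1\}}$ as the variables. Let the table of $p$ vanish unless, for every $p'$, the two strings of the pair $(p,p')$ encode $h_p(p')$ and $h_p(p'+q)$. Otherwise let it equal
\[
\exp\big(\mu_pQ(h(p))+\mu_{p+q}Q(h(p+q))\big),
\]
where $h(p)$ and $h(p+q)$ are computed from the strings of the pairs $(p',p)$. For each $z$, exactly one assignment of strings contributes, so this is a $b$-wiring of $e^{Q}$. Lemma~\ref{lem:iterate} gives at most $2^{\theta bq^2}=M^\eta$ terms. A bit product factors over the blocks of every partition, so it can be absorbed in each term.
\end{proof}

\subsection{The lower bound}
A \emph{gate of cost $c$} is a continuous map, defined on an open set and possibly with several outputs, that is a locally uniform limit of $\sigma$-networks with one hidden layer of $c$ units. A \emph{circuit} consists of layers of gates. Each gate is fed affine functions of the outputs of the previous layer, and the output of the circuit is affine in the last layer.

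Suppose that a circuit has $L$ layers, each of total cost at most $w$, and is defined on a compact set of inputs. By induction on the layers, it is a uniform limit on that set of $\sigma$-networks of width $w$ and depth $L$. In particular, nonzero signs at finitely many points are reproduced by a network. We may therefore work with circuits. The gates in (a) below are the usual finite differences \cite{pinkus}.

\begin{lem}\label{lem:gates}
Let $\sigma$ be curved.
\begin{enumerate}
\item[(a)] The map $u\mapsto(u,u^2,\dots,u^W)$ is a gate of cost $W$, and $(u_1,\dots,u_r)\mapsto u_1\cdots u_r$ is a gate of cost $2^r$.
\item[(b)] If $\sigma$ has a break of order $k$, then $u\mapsto u_+^k$ is a gate of cost $2k+1$.
\item[(c)] If $\sigma=f_n$, then $u\mapsto u^{-n}$ on $u>0$ is a gate of cost $1$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) On an interval where $\sigma$ is analytic and not a polynomial, each derivative has countably many zeros. Choose $t$ there at which none vanishes. As $h\to0$, locally uniformly,
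\[
h^{-e}\sum_{j=0}^e(-1)^{e-j}\binom ej\sigma(t+jhu)\to\sigma^{(e)}(t)u^e,\qquad
h^{-r}\sum_{I\subseteq\{1,\dots,r\}}(-1)^{r-|I|}\sigma\Big(t+h\sum_{i\in I}u_i\Big)\to\sigma^{(r)}(t)u_1\cdots u_r .
\]
All the powers $e\le W$ use the same $W$ nonconstant units.

(b) At the break $t$ we have $\sigma(t+v)=\sum_{i\le k}c_iv^i+c\,v_+^k+O(|v|^{k+1})$ with $c\ne0$. Choose $\mu_1,\dots,\mu_{k+1}$ with $\sum_j\mu_jj^i=[i=k]$ for $0\le i\le k$. Then $h^{-k}\sum_j\mu_j\sigma(t+jhu)\to c_ku^k+c\,u_+^k$ as $h\downarrow0$. Subtract $c_ku^k$ using (a).

(c) We have $C^n(f_n(1-Cu)+1)=u^{-n}$ for $u>1/C$. Let $C\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $L\le3$, then $e_\delta(L)=0$ and Lemma~\ref{lem:basic}(c) suffices. So assume $L\ge4$. We may also assume $\delta\le L$, since further terms of $e_\delta(L)$ vanish. Let $k$ be the order of a break of $\sigma$. Put $\nu_0=1$ and $\nu_i=(-n)^i$ for $1\le i<\delta$. The linear form $\lambda(\alpha)=\sum_{i<\delta}\nu_i\alpha_i$ is injective on $\mathbb{Z}^\delta$.

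Let $l_1<\dots<l_T=L$ be the integers in $[4,L]$ with the parity of $L$. For a large power of two $W$, define the sets of integer vectors
\[
\cA_t=\prod_{i<\delta}\big[0,W^{(l_t-3-i)_+}\big),\qquad \cY_t=\cA_1\times\dots\times\cA_t ,
\]
where $\cY_0$ is a single point. Since the positive terms of $j+(j-2)+(j-4)+\cdots$ sum to $\lfloor(j+1)_+^2/4\rfloor$, we have $|\cY_T|=W^{e_\delta(L)}$.

Take $q$ and $\cB$ from Lemma~\ref{lem:gauss} with $c=\delta T$ and $\eta=1/(2L)$. They do not depend on $W$. Let $M$ be the least number of the form $2^{mq^2}$ that is at least $W^L$. Then the $\cA_t$ and $\cY_t$ are boxes, and $M^{2\eta}=O(W)$. We construct a circuit of cost $O(W)$ per layer that recovers an element of $\cY_T$ from its input, one component per round.

\medskip\noindent\emph{Powers of the input.}
For an input $x>0$, $i<\delta$ and $j\ge0$, put $u_{ij}=x^{\nu_iW^j}$. In layer $l$, compute $u_{ij},u_{ij}^2,\dots,u_{ij}^W$ for all $i+j<l$. If $l<\delta$, also compute $u_{l0}=u_{l-1,0}^{-n}$. These outputs include every $u_{ij}$ with $i+j\le l$, so the next layer can do the same. The cost is $O(W)$ per layer. Writing exponents in base $W$ shows that
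\begin{equation}\label{eq:powers}
\text{for $\alpha\in\cA_t$, the power $x^{\lambda(\alpha)}$ is a product of at most $\delta L$ outputs of layer $l_t-3$.}
\end{equation}

\noindent\emph{Sample points.}
Write $X=x^k$. To $\mathbf a=(a^1,\dots,a^T)\in\cY_T$ we assign the input $x>0$ with
\[
\log X=\sum_{t=1}^TH_t\lambda(a^t),
\]
where the constants $H_t>0$ are chosen below. Fix a round $t$ and let $y=(a^1,\dots,a^{t-1})$. For a candidate $\alpha\in\cA_t$ put
\[
Q_t(y,\alpha)=-\lambda(\alpha)\sum_{s<t}H_s\lambda(a^s)-\tfrac12H_t\lambda(\alpha)^2,\qquad
\Phi(\alpha)=e^{Q_t(y,\alpha)}X^{\lambda(\alpha)} .
\]
Note that $Q_t$ is a quadratic form in $(y,\alpha)$. With $\xi=\lambda(\alpha)-\lambda(a^t)$ and $\tau=\sum_{s>t}H_s\lambda(a^s)$, we get
\[
\log\Phi(\alpha)-\log\Phi(a^t)=\xi\tau-\tfrac12H_t\xi^2 .
\]
Here $\xi$ and $\tau$ range over finite sets that do not depend on $H_1,\dots,H_t$, and $\xi\ne0$ for $\alpha\ne a^t$. Choose $H_T,H_{T-1},\dots,H_1$ in this order, each large enough. Then the sample points are distinct, and at each of them and in each round
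\begin{equation}\label{eq:dom}
\Phi(a^t)>\sum_{\alpha\in\cA_t\setminus\{a^t\}}\Phi(\alpha).
\end{equation}

\noindent\emph{The invariant.}
Before round $t$, at every sample point, layer $l_t-1$ will output the numbers
\begin{equation}\label{eq:state}
Z_{B,v,\alpha}=\gamma_B\,[y_B=v]\,X^{\lambda(\alpha)}\qquad
\big(B\in\cB,\ v\in(\cY_{t-1})_B,\ \alpha\in(\cA_t)_B\big).
\end{equation}
The factor $\gamma_B>0$ may depend on the round and the sample point, but not on $v$ or $\alpha$. By Lemma~\ref{lem:gauss}(a) there are $O(M^\eta)$ of these numbers. For $t=1$, compute $x^{\lambda(\alpha)}$ in layer $l_1-2$ by \eqref{eq:powers} and apply $u\mapsto u_+^k$ in layer $l_1-1$. This gives \eqref{eq:state} with $\gamma_B=1$.

\medskip\noindent\emph{The first layer of a round.}
Assume \eqref{eq:state} and put $\Gamma=\prod_{B\in\cB}\gamma_B>0$. For a bit product $\psi$ on $\cY_t$, we claim that
\[
\Sigma_\psi=\Gamma\sum_{\alpha\in\cA_t}\psi(y,\alpha)\Phi(\alpha)
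\]
is a sum of at most $M^\eta$ products of $|\cB|$ linear forms in the numbers \eqref{eq:state}. Expand $\psi e^{Q_t}$ by Lemma~\ref{lem:gauss}(b), with the unused entries of $z$ set to zero. To a term $\prod_{B\in\pi}g_B$ associate the product
\begin{equation}
\prod_{B\in\pi}\Big(\sum_{v,\alpha}g_B(v,\alpha)Z_{B,v,\alpha}\Big)
\prod_{B\in\cB\setminus\pi}\Big(\sum_vZ_{B,v,0}\Big)
=\Gamma\sum_{\alpha\in\cA_t}X^{\lambda(\alpha)}\prod_{B\in\pi}g_B(y_B,\alpha_B).
\end{equation}
The equality holds because $\sum_vZ_{B,v,0}=\gamma_B$, the set $\cA_t$ is a box, and $\lambda(\alpha)=\sum_{B\in\pi}\lambda(\alpha_B)$. The second product on the left gives all terms the same factor $\Gamma$, although their partitions differ. Summing over the terms proves the claim.

\medskip\noindent\emph{The second layer of a round.}
Let $t<T$ and $y'=(y,a^t)$. For $B\in\cB$ and $v\in(\cY_t)_B$, the function $\psi(z)=[z_B=v]$ is a bit product. Put $G_{B,v}=2\Sigma_\psi-\Sigma_1$. This is $\Gamma$ times a sum of the $\Phi(\alpha)$ with signs $\pm1$. By \eqref{eq:dom}, it is positive if $y'_B=v$ and negative otherwise.

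Let $\alpha\in(\cA_{t+1})_B$. Since $l_{t+1}-3=l_t-1$, the claim and \eqref{eq:powers} express $G_{B,v}x^{\lambda(\alpha)}$ as a sum of at most $2M^\eta$ products of at most $|\cB|+\delta L$ affine functions of layer $l_t-1$. We compute these products in layer $l_t$. In layer $l_t+1=l_{t+1}-1$ we compute
\[
\big(G_{B,v}\,x^{\lambda(\alpha)}\big)_+^k=\big(G_{B,y'_B}\big)^k\,[y'_B=v]\,X^{\lambda(\alpha)} .
\]
This is \eqref{eq:state} for round $t+1$, with $\gamma_B=(G_{B,y'_B})^k>0$. There are $O(M^\eta)$ triples $(B,v,\alpha)$ and each gate has bounded cost. The two layers thus cost $O(M^{2\eta})=O(W)$.

\medskip\noindent\emph{The output.}
Choose a uniformly random set of bit positions of the elements of $\cY_T$, and let $\chi(\mathbf a)=\pm1$ record the parity of these bits. Two distinct elements get opposite signs with probability $1/2$. Hence some such $\chi$ changes sign at least $(|\cY_T|-1)/2$ times as the sample points are traversed from left to right.

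In round $T$, compute the products that make up $\Sigma_\chi$ in layer $L$, and output $\Sigma_\chi$. By \eqref{eq:dom}, its sign at the sample point of $\mathbf a$ is $\chi(\mathbf a)$. Every layer costs at most $CW$ for a constant $C$. Taking for $W$ the largest power of two with $CW\le w$ gives $S_\sigma(w,L)=\Omega(w^{e_\delta(L)})$.
\end{proof}

The lower bound in Theorem~\ref{thm:main}(ii) follows from Lemma~\ref{lem:basic}(a) and (c). The one in (iii) follows from Lemma~\ref{lem:basic}(a) and Theorem~\ref{thm:lower} with $\delta=1$. This completes the proof of Theorem~\ref{thm:main}.

\section{Comparison of Activation Functions}
In this section we compare PoLU with ReLU, with itself for different powers, and with ELU. Table~\ref{tab} summarizes the results for one input.

\begin{table}[h]
\centering
\caption{Bounds on the exponent of $w$ in $R_\sigma(w,L)$, for fixed $L\ge3$.}\label{tab}
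\begin{tabular}{lll}
\hline
Activation function & Lower bound & Upper bound\\
\hline
ReLU, leaky ReLU, squared ReLU & $L$ & $L$\\
Non-polynomial rational, no real pole & $L$ & $L$\\
PoLU with integer $n$; $x/(1+|x|)$ & $\lfloor(L-2)^2/4\rfloor$ & $(L+5)^2/4$\\
PoLU with other rational $n$ & $\lfloor(L-2)^2/4\rfloor$ & open\\
PoLU with irrational $n$ & $(L-2)(L-3)/2$ & open\\
PoLU with transcendental $n$ & $L^3/12-O(L^2)$ & open\\
ELU, sigmoid, tanh, softplus, SiLU, GELU & $\infty$ & \\
\hline
\end{tabular}
\end{table}

\subsection{PoLU and ReLU}
\begin{cor}
(a) Let $n$ be a positive integer. The least depth at which PoLU networks have at least as many response regions as ReLU networks of depth $\Lambda$, for one input and all large common widths, is $2\sqrt\Lambda+O(1)$, with an absolute implied constant.

(b) For all $n,C>0$ there is a $w_0$ such that $R_{f_n}(w,L)\ge w^{CL}$ for all $w,L\ge w_0$.
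\end{cor}
\begin{proof}
Part (a) follows by comparing the exponents in Theorem~\ref{thm:main}(ii) and (iii). For (b), choose $L_0$ with $e_1(L_0)\ge2CL_0+2$, so that $S_{f_n}(w,L_0)\ge w^{2CL_0+1}$ for large $w$. For $L\ge L_0$ we have $\lfloor L/L_0\rfloor\ge L/(2L_0)$. Lemma~\ref{lem:basic} gives $3R_{f_n}(w,L)\ge S_{f_n}(w,L)\ge w^{CL+1}$.
\end{proof}

Part (b) holds uniformly in the depth: the factor gained per layer is not bounded by any polynomial in the width. With $d$ inputs, the exponent $dL$ of ReLU becomes one of order $dL^2$.

\begin{thm}
For $\sigma$ as in Theorem~\ref{thm:main}(iii),
\[
\Omega\big(w^{d\lfloor(L-2)^2/4\rfloor}\big)\le R^d_\sigma(w,L)\le O\big(w^{dL(L+3)/2}\big).
\]
\end{thm}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:basic}(a) and Theorem~\ref{thm:lower}. For the upper bound we use the following fact \cite{pollack}: the sets on which $s$ real polynomials of degree at most $E$ in $d$ variables have prescribed signs in $\{-,0,+\}$ have $O((sE)^d)$ connected components in total.

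Fix a pattern of the first $l$ layers. By \eqref{eq:degree}, its extension to layer $l+1$ is determined by the signs of the $O(w)$ polynomials $(p-tp_0)p_0$, where $p/p_0$ is a pre-activation and $t$ is a break. Their degree is $O(w^l)$, so there are $O(w^{d(l+1)})$ extensions. Hence $O(w^{dL(L+1)/2})$ complete patterns occur.

For each complete pattern, take these polynomials and the denominators $p_0$ from all layers, together with the numerators of the partial derivatives of $F$. The product of the nonzero ones has degree $O(w^L)$, so the complement of its zero set has $O(w^{dL})$ components. By induction on the layers, a component that contains one input with this pattern consists of such inputs, and it is then a response region. Over all patterns, these regions cover everything outside finitely many hypersurfaces.
\end{proof}

\subsection{Different powers}
For irrational $n$ we may take $\delta=2$ in Theorem~\ref{thm:lower}, and $e_2(L)=(L-2)(L-3)/2$ for $L\ge2$. This exceeds $(L+5)^2/4$ when $L\ge21$. At these depths and for large $w$, every irrational power therefore gives polynomially more regions than every integer power, however close the two powers are. For algebraic $n$ of degree $\delta$ the exponent is at least $\delta L^2/4-O(\delta^2L)$. For transcendental $n$ we may take $\delta=L$, and $e_L(L)=L^3/12-O(L^2)$.

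\subsection{ELU and sigmoidal units}
A PoLU network needs many layers to build large exponents, while a unit with an exponential tail supplies them at once. Part (a) below is essentially the network form of \cite[Corollary 5.2]{frijio}. Let $\Delta(x)$ be the distance from $x$ to the nearest even integer. Up to scaling, this is the triangle wave used to separate depths in \cite{telgarsky}.

\begin{thm}\label{thm:elu}
Let $\sigma$ be ELU, the logistic sigmoid, tanh, softplus, SiLU or GELU, and let $\eta,\varepsilon>0$. For all large $N$ there are $\sigma$-networks of width at most $N^\eta$
\begin{enumerate}
\item[(a)] of depth two whose signs alternate at $0,1,\dots,N$, and
\item[(b)] of depth three that are within $\varepsilon$ of $\Delta$ on $[0,N]$.
\end{enumerate}
In particular, $R_\sigma(w,2)$ grows faster than every polynomial in $w$.
\end{thm}
\begin{proof}
All these functions are curved. Moreover, $e^u$ is a gate of cost $1$, since
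\[
\frac{\sigma(-s+\beta u)-\sigma(-\infty)}{\sigma(-s)-\sigma(-\infty)}\to e^u\qquad(s\to\infty)
\]
locally uniformly, with $\beta=1/2$ for tanh, $\beta=1/s$ for GELU and $\beta=1$ otherwise.

Apply Lemma~\ref{lem:gauss} with $c=1$ and $\eta/2$, and let $M=O(N)$ be the least number $2^{mq^2}$ above $N$. Fix an integer $J\ge1$ and put $H=4J\log M$. For $i=0,1$ let
\[
\Theta_i(x)=\sum_{0\le a<M}[a\equiv i \bmod 2]\;e^{-Ha^2/2}\,e^{Hax}.
\]
The first layer computes $e^{H\alpha x}$ for the $O(M^{\eta/2})$ values $\alpha=a_B$ with $B\in\cB$. By Lemma~\ref{lem:gauss}(b), each $\Theta_i$ is a sum of at most $M^{\eta/2}$ products of at most $q$ linear forms in these values. The second layer computes these products at cost $O(M^{\eta/2})$.

For $x\in[0,N]$, the largest terms of $\Theta_0$ and $\Theta_1$ are $e^{H(x^2-\Delta(x)^2)/2}$ and $e^{H(x^2-(1-\Delta(x))^2)/2}$. Each sum lies between its largest term and $M$ times that term, so
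\begin{equation}\label{eq:wave}
\Big|\frac1H\log\frac{\Theta_1(x)}{\Theta_0(x)}-\Big(\Delta(x)-\frac12\Big)\Big|\le\frac1{4J}.
\end{equation}
Thus $\Theta_1-\Theta_0$ alternates in sign at the integers, which proves (a).

For (b), let $\varsigma$ be a bounded function with limits $0$ at $-\infty$ and $1$ at $+\infty$ that is computed by at most two units. An affine image of $\sigma$ serves for the sigmoid and tanh, and $\sigma(u+1)-\sigma(u)$ serves for the others. With $\theta_j=(j-\frac12)/J$, let the third layer give the output
\[
\frac1J\sum_{j=1}^J\varsigma\Big(C\big(\Theta_1(x)-e^{H(\theta_j-1/2)}\Theta_0(x)\big)\Big).
\]
On the compact set where $|\Delta(x)-\theta_j|\ge1/(2J)$, \eqref{eq:wave} shows that the $j$th summand tends uniformly to $[\Delta(x)>\theta_j]$ as $C\to\infty$. For each $x$ this covers all but at most one $j$. For large $C$ the error is therefore $O(1/J)$, with a constant depending only on $\sigma$. Choose $J$ in terms of $\varepsilon$.
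\end{proof}

By Theorem~\ref{thm:relu}, a ReLU network of depth $\Lambda$ needs width at least $N^{1/\Lambda}-1$ for the task in (a). For ELU, depth two is the least at which superpolynomial growth occurs. With one hidden layer, $F'$ is a sum of at most $w+1$ exponentials on each of at most $w+1$ intervals, so there are at most $(w+1)^2$ regions.

\subsection{Discussion on the results}
The gain of PoLU was attributed in \cite{polu} to a slope greater than one at the origin, which makes the graph meet the diagonal a second time. The slope plays no part in the leading term. The powers $n=1$ and $n=2$ both give the exponent $L^2/4+O(L)$, and ELU with slope one exceeds both at every fixed depth $L\ge2$. What matters is whether the unit has both a curved piece and a break, and which exponents it can generate.

These results concern the maximum over all real weights. The constructions use extremely large weights, and their constants grow very quickly with $L$. They make no claim about trained networks or practical widths.

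Three questions remain open. We have not determined the linear term in the exponent $L^2/4+O(L)$. For $d\ge2$ we only know that the coefficient of $dL^2$ lies between $1/4$ and $1/2$. For non-integer $n$, including the value $1.5$ used in \cite{polu}, we do not know whether the number of regions is polynomial in $w$ at every fixed depth.

\section{Conclusions}
We showed that the activation function changes the rate at which depth creates response regions. For PoLU with an integer power, the maximum along one input is $w^{L^2/4+O(L)}$, against $\Theta(w^L)$ for ReLU. The same rate holds for every continuous piecewise rational unit that is curved and has a break, and neither feature suffices alone. Irrational powers give strictly faster growth, and for ELU and sigmoidal units no polynomial bound holds even with two hidden layers.

{\small
\begin{thebibliography}{99}
\bibitem{bmm} P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10(8), 1998.
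\bibitem{bianchini} M.~Bianchini and F.~Scarselli. On the complexity of neural network classifiers: A comparison between shallow and deep architectures. \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 25(8), 2014.
\bibitem{elu} D.-A. Clevert, T.~Unterthiner, and S.~Hochreiter. Fast and accurate deep network learning by exponential linear units (ELUs). In \emph{ICLR}, 2016.
\bibitem{frijio} D.~Frijio. A disproof of the $\tau$-conjecture for Newton polygons. arXiv:2612.49731, December 2026.
\bibitem{gharesifard} B.~Gharesifard. On the topology of neural network superlevel sets. arXiv:2603.02973, 2026.
\bibitem{khovanskii} A.~G. Khovanskii. \emph{Fewnomials}. American Mathematical Society, 1991.
\bibitem{kpt} P.~Koiran, N.~Portier, and S.~Tavenas. A Wronskian approach to the real $\tau$-conjecture. \emph{J. Symbolic Comput.}, 68:195--214, 2015.
\bibitem{polu} Y.~Li, P.~L.~K. Ding, and B.~Li. Training neural networks by using power linear units (PoLUs). arXiv:1802.00212, 2018.
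\bibitem{montufar} G.~Mont\'ufar, R.~Pascanu, K.~Cho, and Y.~Bengio. On the number of linear regions of deep neural networks. In \emph{NIPS}, 2014.
\bibitem{pascanu} R.~Pascanu, G.~Mont\'ufar, and Y.~Bengio. On the number of response regions of deep feed forward networks with piece-wise linear activations. arXiv:1312.6098, 2013.
\bibitem{pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8:143--195, 1999.
\bibitem{pollack} R.~Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris}, 316:573--577, 1993.
\bibitem{polya} G.~P\'olya. On the mean-value theorem corresponding to a given linear homogeneous differential equation. \emph{Trans. Amer. Math. Soc.}, 24:312--324, 1922.
\bibitem{raghu} M.~Raghu, B.~Poole, J.~Kleinberg, S.~Ganguli, and J.~Sohl-Dickstein. On the expressive power of deep neural networks. In \emph{ICML}, 2017.
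\bibitem{serra} T.~Serra, C.~Tjandraatmadja, and S.~Ramalingam. Bounding and counting linear regions of deep neural networks. In \emph{ICML}, 2018. arXiv:1711.02114.
\bibitem{telgarsky} M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.
\bibitem{zhang} S.~Zhang, J.~Lu, and H.~Zhao. Deep network approximation: Beyond ReLU to diverse activation functions. \emph{JMLR}, 25, 2024.
\end{thebibliography}
}

\end{document}
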